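# Linear-Time Lossy Coding with Feedforward: Individual Sequences, Memory, and Logarithmic Redundancy

Claude

*Autonomous unpublished manuscript*

## Abstract

Shayevitz showed that a deterministic interval map, driven by a feedforward link, approaches the rate-distortion function of a discrete memoryless source. We add a coordinate that records accumulated distortion, and obtain a code with a guarantee for each individual source sequence. Alphabets are finite. Apart from evaluating a given sequential model, each terminal uses $O(n)$ operations on $O(\log n)$-bit numbers.

For every stationary, irreducible, aperiodic Markov source of finite order, and every interior distortion level $D$, the code meets the expected distortion constraint with $nR_{\rm ff}(D)+\frac12\ln n+O(1)$ nats. No code improves the coefficient $\frac12$ for the fair binary source. Under an excess-distortion constraint the code attains the optimal $\sqrt n$ term for the same sources, provided the dispersion is positive. For an arbitrary source at an interior distortion level, a variable-length version is within $\frac92\ln n+C$ nats of every prefix code, at an additional total distortion $C$. Here $C$ depends only on the rate-distortion slope and the reconstruction alphabet. A variant that does not know the source attains the feedforward rate-distortion function of every stationary ergodic source.

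## 1 Introduction

A dynamical system can serve as a decompressor. The compressed file specifies an initial state, the itinerary of that state is the output, and compression amounts to running the system backwards. Shayevitz [1] carried this idea over to lossy coding with feedforward. The difficulty in the lossy case is that a backward trajectory need not have the desired distortion. His encoder therefore searches among candidate initial states, and succeeds with high probability when the source is memoryless.

In this paper we design the system so that no search over initial states is needed. The setting is as follows. An encoder maps $y^n\in\mathcal Y^n$ to one of $M$ indices. At time $k$ the decoder knows the index and $y^{k-1}$, and outputs $x_k\in\mathcal X$. Both alphabets are finite, the distortion measure $d$ is scaled to take values in $[0,1]$, and the total distortion is
$$S=\sum_{k=1}^n d(x_k,y_k).$$
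For a random source, $R_{\rm ff}(D)$ is the infimum of the rates $R$ for which $\ln M\le nR$ and $\mathbb ES\le nD$ can be achieved for all large $n$.

Weissman and Merhav [2] studied this model as a prediction problem. Venkataramanan and Pradhan [3] and Naiss and Permuter [4] characterized $R_{\rm ff}$ for sources with memory, using random code trees. For memoryless sources, Martinian and Wornell [5] gave a linear-complexity scheme, and [1] gave the dual of posterior matching [6]; see also [7]. The theorems of [1] and [5] are first-order statements with no rate of convergence. For binary sequences and Hamming distortion, Cooper and Ellis [8] built adaptive covering codes within a factor $O(\sqrt{\log\log n})$ of the sphere bound.

Without feedforward, finer expansions are known for memoryless sources. These include the $\frac12\ln n$ redundancy under regularity conditions [9], the dispersion [10, 11], and recently the third-order term $\frac12\ln n+O(1)$ [12]. A dispersion for Markov sources with side information at both terminals appears in [13]. These results use unstructured codebooks of exponential size.

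We improve the main theorem of [1] in four ways.

- **Individual sequences.** Theorem 1 gives a non-asymptotic guarantee for every source sequence, with a deterministic linear-time code.
- **Arbitrary sources.** Theorem 2 gives logarithmic variable-length redundancy at interior distortion levels, without stationarity. Its constants depend on the slope.
- **Markov sources.** Theorem 3 attains the $\frac12\ln n+O(1)$ expansions above in linear time, and extends them to irreducible aperiodic Markov sources. It assumes an interior distortion level, and positive dispersion in the excess-distortion case.
- **Unknown sources.** Theorem 4 gives one linear-time code at each rate that is first-order optimal for all stationary ergodic sources.

In particular, this carries out the extension to sources with memory proposed in [1].

The construction borrows several ideas. The index is handled by enumerative coding [14] with floating-point counts [15]. Recycling the information revealed by feedforward is the mechanism of [1, 5], and is akin to bits-back coding [16]. Grouping indices by accumulated distortion is standard in liar games [8]. Lemma 3 is a subsolution argument of the kind used for controlled martingales [17]. Our contribution is an explicit count of indices that survives every source sequence and every integer rounding.

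## 2 Preliminaries

Information is measured in nats, $a^+=\max(a,0)$, and $Q$ is the standard Gaussian tail function. We assume $n\ge2$ and $|\mathcal Y|\ge2$.

An *operation* is a memory access, or an arithmetic operation, exponential or logarithm on $O(\log n)$-bit numbers. Real parameters are assumed available, correctly rounded, to that precision. *Linear time* means $O(n)$ operations for fixed alphabets and parameters, hence $n\,\mathrm{polylog}\,n$ bit operations. In our constructions $M$ is a power of two and $\ln M=O(n)$.

A *forecaster* is a family of distributions $q_k=q_k(\cdot\mid y^{k-1})$ on $\mathcal X$. Running times exclude the $n$ evaluations of a given forecaster. For Markov sources these will be table lookups.

Fix $\lambda>0$ and a sequence $y^n$, and put
$$\Lambda_k=-\ln\sum_x q_k(x)e^{-\lambda d(x,y_k)},\qquad V_k(x)=q_k(x)e^{\Lambda_k-\lambda d(x,y_k)}.$$
Let $\mu_k$ and $\sigma_k^2$ be the mean and variance of $d(X,y_k)$ for $X\sim V_k$. Define
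$$\Lambda=\sum_k\Lambda_k,\qquad \mu=\sum_k\mu_k,\qquad v=1+\sum_k\sigma_k^2,\qquad J=\Lambda-\lambda\mu=\sum_k D(V_k\|q_k).$$
Then $0\le J\le\lambda n$ and $v\le n$. The cost of integer rounding will be measured by
$$\Gamma=1+\sum_{i=1}^n i^2\exp\Big(-\beta\sum_{j>n-i}\sigma_j^2\Big),\qquad \beta=\frac{\lambda^2e^{-2\lambda}}8 .$$
Always $\Gamma\le1+n^3$, and $\Gamma=O(1)$ if the $\sigma_j^2$ are bounded away from zero.

For a finite-valued pair $(U,Y)$, the conditional rate-distortion function is
$$R_{Y|U}(D)=\min\{I(X;Y|U):\ \mathbb E\,d(X,Y)\le D\}.$$
It is convex and nonincreasing. Call $D$ *interior* if $D>\mathbb E\min_x d(x,Y)$ and $R_{Y|U}(D)>0$. At an interior level there is a supporting line of slope $-\lambda<0$, and the usual parametric solution applies:

**(P)** An optimal test channel has distortion exactly $D$ and has the form $V_q(x|u,y)=q(x|u)e^{-\lambda d(x,y)}/Z_q(u,y)$. Here $Z_q$ is the normalizer, $q=P_{X|U}$, and $q$ maximizes $\mathbb E\ln Z_q(U,Y)$.

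Indeed, an optimal channel $P$ and its marginal $q$ jointly minimize
$$\mathbb E\ln(P/q)+\lambda\mathbb Ed=\mathbb E\ln(P/V_q)-\mathbb E\ln Z_q .$$

For a random source, call a forecaster *$\lambda$-optimal* if each $q_k$ minimizes $\mathbb E[\Lambda_k\mid y^{k-1}]$ at every history of positive probability. The next lemma is the sequential form of a known pointwise converse [18]. It is also the supermartingale property of log-optimal portfolios [19].

**Lemma 1.** *Let the forecaster be $\lambda$-optimal. Every feedforward code whose lengths $\ell$ satisfy Kraft's inequality obeys*
$$\mathbb E\,e^{\Lambda-\lambda S-\ell}\le1 .$$
*In particular, $\mathbb E\ell+\lambda\mathbb ES\ge\mathbb E\Lambda$. Fixed-length codes are included, with $\ell=\ln M$.*

*Proof.* Differentiating the objective at $q_k$ in the direction of a point mass gives $\mathbb E[e^{\Lambda_k-\lambda d(x,Y_k)}\mid y^{k-1}]\le1$ for every $x$. Let $S_m$ be the distortion when the decoder is given a fixed index $m$. Its $k$th output is a function of $y^{k-1}$, so $\mathbb Ee^{\Lambda-\lambda S_m}\le1$. Multiply by $e^{-\ell(m)}$ and sum over $m$. Jensen's inequality gives the second claim. ∎

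## 3 Enumerative Coding

The state of our system is a pair $(\theta,z)$. The *level* $z$ summarizes past performance, and the integer $\theta$ is a position within that level. This section reduces code design to choosing the number of positions at each level.

A *budget* has the following components:

- sets of levels $\mathcal Z_k$ for $0\le k\le n$, and maps $\tau_k:\mathcal Z_{k-1}\times\mathcal X\to\mathcal Z_k$, determined by $y^k$;
- functions $G_k>0$ and $H_k\ge0$ on $\mathcal Z_k$, determined by $y^k$;
- distributions $q_k(\cdot|z)$ on $\mathcal X$ for $z\in\mathcal Z_{k-1}$, determined by $y^{k-1}$.

Write $(z,x)\to z'$ when $\tau_k(z,x)=z'$, and set
$$\kappa=4|\mathcal X|,\qquad \alpha_k=1-\frac k{2n},\qquad N_k=(\alpha_kG_k-H_k)^+ .$$
We impose three conditions. The last two are required for every source sequence, every $k\ge1$, and every $z'$ with $N_k(z')>0$.

**(B1)** $N_0$ vanishes outside a numbered list of $L_0$ levels, and $N_0\le M/(2L_0)$.

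**(B2)** At most $\kappa$ pairs $(z,x)$ lead to $z'$. Each satisfies $\gamma^{-1}\le G_{k-1}(z)/G_k(z')\le\gamma$, for a common bound $\gamma\le n^{O(1)}$.

**(B3)** $\displaystyle\sum_{(z,x)\to z'}q_k(x|z)N_{k-1}(z)\ \ge\ N_k(z')+\kappa+\frac{G_k(z')}{2n}.$

Let $\eta=1/(2n\kappa\gamma)$. By a fixed rule depending only on $y^{k-1}$, choose nonnegative integer *widths* with
$$q_k(x|z)N_{k-1}(z)-1-\eta G_{k-1}(z)\ \le\ w_k(z,x)\ \le\ q_k(x|z)N_{k-1}(z).\tag{1}$$
Define
$$\mathrm{Out}_{k-1}(z)=\sum_xw_k(z,x),\qquad \mathrm{In}_k(z')=\sum_{(z,x)\to z'}w_k(z,x).$$
Partition the integers in $[0,\mathrm{Out}_{k-1}(z))$ into consecutive cells $\Pi_k(z,x)$ of sizes $w_k(z,x)$. Likewise partition $[0,\mathrm{In}_k(z'))$ into cells $\Pi'_k(z,x)$ of sizes $w_k(z,x)$, taking the pairs $(z,x)\to z'$ in a fixed order.

Let $T_k$ translate $\Pi_k(z,x)\times\{z\}$ onto $\Pi'_k(z,x)\times\{\tau_k(z,x)\}$. It is a bijection from the states with $\theta<\mathrm{Out}_{k-1}(z)$ onto the states with $\theta<\mathrm{In}_k(z')$.

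**Encoder**

(a) Given $y^n$, choose a terminal level $z_n$ with $N_n(z_n)>0$, and set $\theta_n=0$.

(b) For $k=n,\dots,1$, compute $(\theta_{k-1},z_{k-1})=T_k^{-1}(\theta_k,z_k)$.

(c) Send $(\theta_0,z_0)$.

**Decoder**

(a) At time $k$, output the letter $x_k$ with $\theta_{k-1}\in\Pi_k(z_{k-1},x_k)$.

(b) If $k<n$, receive $y_k$ and apply $T_k$.

If the encoder has no terminal level, it sends an arbitrary index. A decoder whose next state would lie in no cell stops updating and repeats a fixed letter.

**Lemma 2.** *For any budget, any $y^n$ and any $z_n$ with $N_n(z_n)>0$, the encoder is well defined and uses at most $M$ indices. The decoder's outputs lead, through $\tau_1,\dots,\tau_n$, from a level with $N_0(z_0)>0$ to $z_n$.*

*The protocol takes linear time if each step can compute, in $O(1)$ operations, the transitions involved, $G$ and $H$ to relative accuracy $\eta/100$, and $q$ to absolute accuracy $\eta/100$, with identical results at both terminals.*

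*Proof.* If $N_k(z')>0$, then by (1) and (B2) the total rounding loss at $z'$ is at most $\kappa+G_k(z')/(2n)$. So (B3) gives $\mathrm{In}_k\ge N_k$ everywhere. For $k<n$, (1) also gives $N_k\ge\mathrm{Out}_k$.

Thus $(0,z_n)$ lies in the range of $T_n$, and the domain of $T_{k+1}$ lies in the range of $T_k$. The backward trajectory therefore exists, and $N_k(z_k)>0$ all along it. By (B1), the number of $z_0$ fits in $\lceil\log_2L_0\rceil$ bits, and $\theta_0<M/(2L_0)$ fits in the remaining bits. The cells $\Pi_k$ depend only on $y^{k-1}$, so the decoder retraces the trajectory causally.

For the running time, let $\hat G$ be the computed value of $G=G_{k-1}(z)$. The stated accuracies determine $q_kN_{k-1}$ to within $\eta G/8$. (When $H>2G$, both the true and the computed values are zero.) Subtract $\eta\hat G/4$, round down to a multiple of the largest power of two not exceeding $\max(1,\eta\hat G/4)$, and take the positive part. The result satisfies (1).

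By (B2), all widths used in one step are then multiples of a common $2^j$, and are at most $2^jn^{O(1)}$. Store $\theta$ in an array of $O(n)$ bits. Locating its cell and translating it involve only $\lfloor\theta/2^j\rfloor$, which is a field of $O(\log n)$ bits. ∎

## 4 Lossy Coding with Feedforward

### 4.1 Motivation

Suppose that the level is the accumulated distortion, and that level $z$ holds a number of positions proportional to $e^{\lambda z-\Lambda_1-\dots-\Lambda_k}$. Ignoring rounding, inflow equals outflow at every level. A cell of relative length $q_k(x)$ is sent to one of relative length $V_k(x)$. For a memoryless source and its optimal forecaster, this is the interval map $T_0$ of [1].

This profile gives no control of the distortion, because a backward trajectory may end at any level. We therefore multiply it by a bump that initially has bounded support and spreads slightly more slowly than a random walk. Every backward trajectory is then forced to end near level zero. The bump's final height is of order $v^{-1/2}$, which accounts for the term $\frac12\ln n$. Two further corrections handle integer rounding and real-valued distortions.

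### 4.2 Individual Sequences

We first construct the bump. In the next lemma $v$ is a free variable. Let
$$F(v,\zeta)=\frac12\ln v+\frac{\zeta^2}{2v}+\frac{K|\zeta|^3}{v^2}-\frac{8K}{\sqrt v},\qquad g=e^{-F},\qquad h(v)=e^{-v/K^2}.$$

**Lemma 3.** *There are absolute constants $K\ge1$ and $v_*$ such that the following hold for $v\ge v_*$.*

*(a) $g(v,\zeta)\le2v^{-1/2}\le1$, and $g(v,\zeta)>h(v)$ implies $|\zeta|\le v/K$.*

*(b) If $|\zeta|\le v/(2K)$, then $g(v,\zeta)\ge v^{-1/2}e^{-\zeta^2/v}\ge8h(v)$.*

*(c) Let $\xi$ have mean zero, variance $s$, and $|\xi|\le2$. Let $\frac12\le\alpha\le1$, and suppose $\alpha g(v+s,\zeta)>h(v+s)$. Then*
$$\alpha\big[\mathbb Eg(v,\zeta-\xi)-g(v+s,\zeta)\big]\ge h(v)-h(v+s)\ge0 .$$
*Moreover, $\frac12\le g(v,\zeta-u)/g(v+s,\zeta)\le2$ for all $|u|\le2$.*

*Proof.* We choose $K$ large, and then $v_*$ large in terms of $K$.

For (a), take $v_*\ge4$ with $e^{8K/\sqrt{v_*}}\le2$. Then $g\le2v^{-1/2}e^{-K|\zeta|^3/v^2}$, which gives both claims. For (b), use $K|\zeta|^3/v^2\le\zeta^2/(2v)$ and $\zeta^2/v\le v/(4K^2)$.

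For (c), put $a=|\zeta|/v$, $\epsilon=v^{-1/2}$ and $\omega=a+\epsilon$. We may assume $K\epsilon\le1$. By (a), every point $(v',\zeta')$ of the box $[v,v+4]\times[\zeta-2,\zeta+2]$ satisfies $|\zeta'|/v'\le\min(2/K,\omega)$, and $\omega\le3/K$. At $(v,\zeta)$,
$$|F_\zeta|=a+3Ka^2,\qquad F_{\zeta\zeta}=(1+6Ka)\epsilon^2,\qquad F_v=\tfrac12\epsilon^2-\tfrac12a^2-2Ka^3+4K\epsilon^3,$$
$$F_{vv}=-\tfrac12\epsilon^4+a^2\epsilon^2+6Ka^3\epsilon^2-6K\epsilon^5,$$
and $F_{\zeta\zeta}$ is Lipschitz in $\zeta$ with constant $6K\epsilon^4$.

In the rest of this proof, implied constants are absolute and do not depend on $K$. Throughout the box,
$$F_\zeta=O(\omega),\qquad F_{\zeta\zeta},\,F_v=O(\omega^2),\qquad F_{\zeta\zeta\zeta}=O(\omega^3)\ \text{a.e.},\qquad F_{vv}=O(\omega^4).$$
For large $K$, each of $g$ and $h$ therefore varies by a factor of at most $1.1$ on the box. This proves the ratio bound. Also $|g_{\zeta\zeta\zeta}|+|g_{vv}|=O(\omega^3)g(v,\zeta)$ there. Since $\mathbb E|\xi|^3\le2s$ and $s^2\le4s$, Taylor's theorem gives
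$$\mathbb Eg(v,\zeta-\xi)-g(v+s,\zeta)=s\,g(v,\zeta)\Big[\tfrac12F_\zeta^2-\tfrac12F_{\zeta\zeta}+F_v+O(\omega^3)\Big].$$
The main term in brackets equals
$$K(a^3-3a\epsilon^2+4\epsilon^3)+\tfrac92K^2a^4 .$$
By the AM–GM inequality, $3a\epsilon^2\le\frac12a^3+2\sqrt2\,\epsilon^3$. Hence the first summand is at least $\frac K2(a^3+\epsilon^3)\ge K\omega^3/8$. For large $K$ it absorbs the error, leaving
$$\mathbb Eg(v,\zeta-\xi)-g(v+s,\zeta)\ge s\,g(v,\zeta)\big[\epsilon^3+\tfrac92K^2a^4\big].$$
Since $h(v)-h(v+s)\le sh(v)/K^2$, it remains to prove
$$\alpha g(v,\zeta)\big[\epsilon^3+\tfrac92K^2a^4\big]\ge h(v)/K^2 .$$

If $a\ge3/(4K)$, then $\frac92K^2a^4\ge1.4/K^2$. The hypothesis of (c) gives $\alpha g(v,\zeta)\ge h(v)/1.21$, and the inequality follows.

If $a<3/(4K)$, then $F\le\frac12\ln v+\frac{45}{64}v/K^2$. So $\alpha g\epsilon^3\ge\frac12v^{-2}e^{-45v/(64K^2)}\ge h(v)$ for large $v$. ∎

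Now fix $\lambda$ and a forecaster. In this subsection, $C$ denotes constants depending only on $\lambda$ and $|\mathcal X|$.

We use a grid of levels that coarsens towards the end of the block:
$$\delta_k=4^{-\lceil\log_2(n-k+1)\rceil},\qquad \mathcal Z_k=\delta_k\mathbb Z .$$
Thus $\delta_n=1$, $\delta_k/\delta_{k-1}\in\{1,4\}$, $\sum_k\delta_k<2$ and $\delta_k^{-1}\le4(n-k+1)^2$. Let $\tau_k(z,x)$ be $z+d(x,y_k)$ rounded up to $\mathcal Z_k$, and let $q_k(x|z)=q_k(x)$. Along every trajectory,
$$S\le z_n-z_0.\tag{2}$$

We have $(z,x)\to z'$ exactly when $z'-z$ lies in
$$[d(x,y_k),\,d(x,y_k)+\delta_k)\cap\delta_{k-1}\mathbb Z .$$
This set has $\delta_k/\delta_{k-1}$ elements. Draw $x\sim q_k$, and let $\Delta_k\in[0,2]$ be a uniform element of the set. Then, for any function $f$,
$$\sum_{(z,x)\to z'}q_k(x)\,\delta_{k-1}f(z)=\delta_k\,\mathbb Ef(z'-\Delta_k).\tag{3}$$

Put $\tilde\Lambda_k=-\ln\mathbb Ee^{-\lambda\Delta_k}$. Let $\tilde{\mathbb E}$ denote expectation under the law tilted by $e^{\tilde\Lambda_k-\lambda\Delta_k}$, and let $\tilde\mu_k$ and $\tilde\sigma_k^2$ be the tilted mean and variance of $\Delta_k$. These quantities are Lipschitz functions of the moments $\mathbb E\Delta_k^ie^{-\lambda\Delta_k}$, $i=0,1,2$, because the zeroth moment is at least $e^{-2\lambda}$. Since $\Delta_k$ is within $\delta_k$ of $d(x,y_k)$,
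$$\sum_k\big(|\tilde\Lambda_k-\Lambda_k|+|\tilde\mu_k-\mu_k|+|\tilde\sigma_k^2-\sigma_k^2|\big)\le C_1\tag{4}$$
for a constant $C_1=C_1(\lambda)$. Set $v_0=\max\{v_*,4K(C_1+1)\}$ and
$$\bar\Lambda_k=\sum_{j\le k}\tilde\Lambda_j,\qquad\bar\mu_k=\sum_{j\le k}\tilde\mu_j,\qquad\bar v_k=v_0+\sum_{j\le k}\tilde\sigma_j^2,$$
$$W_k(z)=\frac{Me^{-\lambda v_0}}{6v_0}\,e^{\lambda z-\bar\Lambda_k}.$$

To pay for integer rounding, let $\rho_k=e^{\tilde\Lambda_k/2}\,\mathbb Ee^{-\lambda\Delta_k/2}$, and define $b_k\ge0$ by
$$b_0=0,\qquad b_k^2=\rho_k^2b_{k-1}^2+\frac{4\kappa}{\delta_k\sqrt{\bar v_k}} .$$
Finally, put
$$G_k(z)=\delta_kW_k(z)\,g(\bar v_k,z-\bar\mu_k),\qquad H_k(z)=\delta_k\Big[W_k(z)h(\bar v_k)+b_k\sqrt{W_k(z)}\Big].\tag{5}$$

**Lemma 4.** *These definitions form a budget. Its initial levels satisfy $|z_0|\le v_0$, and $b_n^2\le C\,\Gamma/\sqrt{\bar v_n}$.*

*Proof.* By Lemma 3(a), $N_0$ is supported on $|z|\le v_0$. This range contains $L_0\le3v_0/\delta_0$ levels, on which $N_0\le\delta_0M/(6v_0)$. Hence (B1) holds.

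Suppose $N_k(z')>0$, and write $W=W_k(z')$ and $\zeta=z'-\bar\mu_k$. Then $\alpha_kG_k$ exceeds each of the two terms of $H_k$. Using Lemma 3(a) for the second term, we get
$$\alpha_kg(\bar v_k,\zeta)>h(\bar v_k),\qquad \sqrt W\ge\tfrac12b_k\sqrt{\bar v_k}.\tag{6}$$
So Lemma 3(c) applies with $v=\bar v_{k-1}$ and $\xi=\Delta_k-\tilde\mu_k$, under the tilted law. Its ratio bound gives (B2) with $\gamma=8e^{2\lambda}$.

By (3), the left side of (B3) is at least
$$\delta_kW\big[\alpha_{k-1}\tilde{\mathbb E}g(\bar v_{k-1},\zeta-\xi)-h(\bar v_{k-1})\big]-\delta_k\rho_kb_{k-1}\sqrt W .$$
Since $\alpha_{k-1}=\alpha_k+\frac1{2n}$, Lemma 3(c) bounds this from below by
$$N_k(z')+\frac{G_k(z')}{2n}+\delta_k(b_k-\rho_kb_{k-1})\sqrt W .$$
By (6), the last term is at least
$$\tfrac12\delta_k\sqrt{\bar v_k}\,b_k(b_k-\rho_kb_{k-1})\ \ge\ \tfrac14\delta_k\sqrt{\bar v_k}\,(b_k^2-\rho_k^2b_{k-1}^2)=\kappa .$$
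This proves (B3).

On $[0,2]$, the derivative of $u\mapsto e^{-\lambda u/2}$ has square at least $2\beta$. Therefore
$$1-\rho_k^2=e^{\tilde\Lambda_k}\operatorname{Var}(e^{-\lambda\Delta_k/2})\ge2\beta e^{\tilde\Lambda_k}\operatorname{Var}(\Delta_k)\ge2\beta\,\tilde{\mathbb E}(\Delta_k-\mathbb E\Delta_k)^2\ge2\beta\tilde\sigma_k^2 .$$
Unrolling the recursion gives
$$b_n^2\le4\kappa\sum_{k=1}^n\delta_k^{-1}\bar v_k^{-1/2}e^{-2\beta(\bar v_n-\bar v_k)}.$$
Now $\sqrt{\bar v_n/\bar v_k}\le\sqrt{1+\bar v_n-\bar v_k}\le Ce^{\beta(\bar v_n-\bar v_k)}$. Substituting $i=n-k+1$ and using (4) gives $b_n^2\le C\Gamma/\sqrt{\bar v_n}$. ∎

To complete the code, the encoder takes $z_n$ to be the least integer in $[-2n,2n]$ at which the computed values satisfy $\hat G_n\ge3\hat H_n$. A level passing this test has $N_n>0$, and every level with $G_n\ge4H_n$ passes it.

**Theorem 1.** *There is an absolute constant $c>0$ and, for each $\lambda>0$, a constant $C=C(\lambda,|\mathcal X|)$ with the following property. For every forecaster, every $n\ge2$ and every power of two $M$, the deterministic code above achieves*
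$$S\le t+C$$
*for every sequence $y^n$ and every real $t$ such that $|t-\mu|\le cv$ and*
$$\ln M\ \ge\ \Lambda-\lambda t+\frac12\ln v+\frac{4(t-\mu)^2}{v}+\ln\Gamma+C.\tag{7}$$
*For $\ln M=O(n)$, encoding and decoding take linear time.*

*Proof.* Take $c=1/(4K)$, $z=\lceil t\rceil$ and $\zeta=z-\bar\mu_n$. Then $|z|\le2n$. By (4) and the choice of $v_0$, we have $v\le\bar v_n\le Cv$ and
$$|\zeta|\le|t-\mu|+C_1+1\le\frac{\bar v_n}{2K}.$$
Lemma 3(b) gives $g\ge8h$ at $(\bar v_n,\zeta)$. So (5) yields $G_n(z)\ge4H_n(z)$ as soon as $W_n(z)\ge64\,b_n^2/g^2$. By Lemmas 3(b) and 4,
$$\frac{b_n^2}{g^2}\le C\,\Gamma\sqrt{\bar v_n}\,e^{2\zeta^2/\bar v_n}\le C\,\Gamma\sqrt v\,e^{4(t-\mu)^2/v}.$$
On the other hand, $W_n(z)\ge Me^{\lambda t-\Lambda}/C$. Thus (7), with a large enough constant, makes $z$ pass the test. Lemma 2 and (2) give $S\le\lceil t\rceil+v_0$.

The numbers $\bar\Lambda_k,\bar\mu_k,\bar v_k,b_k$ obey forward recursions with $O(1)$ operations per step. The encoder computes and stores them exactly as the decoder will. Errors in these numbers affect $\ln G_k$ and $\ln H_k$ by at most polynomial factors, so $O(\log n)$ bits give the accuracy required by Lemma 2. The scan for $z_n$ takes $O(n)$ further operations. ∎

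### 4.3 Sources with Memory

Let $Y^n$ have an arbitrary distribution, and let $T$ be uniform on $\{1,\dots,n\}$ and independent of it. Define $R_n(D)=R_{Y_T|U}(D)$ with $U=(T,Y^{T-1})$. In other words, $nR_n(D)$ is the minimum of $\sum_kI(X_k;Y_k|Y^{k-1})$ at total expected distortion at most $nD$.

**Theorem 2.** *Let $D$ be interior for $R_n$, with supporting slope $-\lambda$. Every prefix feedforward code with $\mathbb ES\le nD$ has $\mathbb E\ell\ge nR_n(D)$. There is a deterministic prefix code with*
$$\mathbb E\ell\le nR_n(D)+\tfrac92\ln n+C,\qquad \mathbb ES\le nD+C,$$
*where $C=C(\lambda,|\mathcal X|)$. It takes linear time, given the optimal forecaster.*

*Proof.* Property (P) supplies a $\lambda$-optimal forecaster with $\mathbb E\mu=nD$ and $\mathbb EJ=nR_n(D)$. Lemma 1 gives the lower bound.

For the upper bound, apply Theorem 1 with $t=\mu$. Since $v\le n$ and $\Gamma\le1+n^3$, the encoder can choose a power of two $M$ that satisfies (7) and has $\ln M\le J+\frac72\ln n+C$. Since $J\le\lambda n$, a fixed-length header of at most $\ln n+C$ nats specifies $M$. Finally, $S\le\mu+C$ for every sequence. ∎

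For a stationary source, write
$$R^{(r)}(D)=R_{Y_{r+1}|Y^r}(D).$$
We now consider stationary Markov sources of order $r\ge0$. We call such a source irreducible and aperiodic if its chain of $(r+1)$-blocks has these properties on its support. Every memoryless source qualifies.

At an interior level $D$ for $R^{(r)}$, property (P) gives a slope $-\lambda$ and a finite table $q(\cdot|y_{k-r}^{k-1})$. We use this table for $k>r$, and any $\lambda$-optimal choice for $k\le r$. The resulting forecaster is $\lambda$-optimal. Its *dispersion* is $\mathsf V=\lim_n\operatorname{Var}(\Lambda)/n$.

We use two standard facts about an additive functional of a finite, irreducible, aperiodic chain. First, a sum of $i$ consecutive terms has variance $O(i)$. Second, if the asymptotic variance is positive, then from any initial state the distribution function of the standardized $n$-term sum is uniformly within $O(n^{-1/2})$ of the Gaussian one. This is the Berry–Esseen theorem for Markov chains [20].

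**Theorem 3.** *Consider a stationary, irreducible, aperiodic Markov source of order $r$. Let $D$ be interior for $R^{(r)}$, and put $R=R^{(r)}(D)$. For all large $n$ the following hold.*

*(a) The linear-time code of Theorem 1 achieves $\mathbb ES\le nD$ with*
$$\ln M=nR+\tfrac12\ln n+O(1).$$
*Every feedforward code with $\mathbb ES\le nD$ has $\ln M\ge nR-O(1)$. In particular, $R=R_{\rm ff}(D)$.*

*(b) If $\mathsf V>0$ and $0<\varepsilon<1$, the same construction achieves $\mathbb P(S>nD)\le\varepsilon$ with*
$$\ln M=nR+\sqrt{n\mathsf V}\,Q^{-1}(\varepsilon)+\tfrac12\ln n+O(1).$$
*Every feedforward code meeting this constraint has*
$$\ln M\ge nR+\sqrt{n\mathsf V}\,Q^{-1}(\varepsilon)-\tfrac12\ln n-O(1).$$

*Proof.* Constants may now depend on the source, $D$ and $\varepsilon$. We reserve $C$ for the constant of Theorem 1. Up to bounded terms from $k\le r$, the quantities $\Lambda,\mu,J,v$ are additive functionals of the block chain. Hence
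$$\mathbb E\mu=nD+O(1),\qquad\mathbb EJ=nR+O(1).$$

We first control $v$ and $\Gamma$. For $k>r$ we have $\mathbb E\sigma_k^2>0$, since otherwise $V_k=q_k$ almost surely and $R=0$. Chebyshev's inequality then gives a constant $B$ such that
$$\mathbb P\Big(\sum_{j>n-i}\sigma_j^2<\frac iB\Big)\le\frac Bi\qquad(1\le i\le n).\tag{8}$$
Let $L$ be the largest power of two $i\le n/2$ for which the event in (8) occurs, with $L=1$ if there is none. Then $\mathbb E\ln L=O(1)$.

For $4L\le i\le n$, the largest power of two not exceeding $i/2$ is greater than $L$ and at least $i/4$. So $\sum_{j>n-i}\sigma_j^2\ge i/(4B)$, and it follows that $\Gamma=O(L^3)$. Also $v\ge n/B$ with probability $1-O(1/n)$. On that event, Theorem 1 gives $S\le t+C$ whenever $|t-\mu|\le cn/B$ and
$$\ln M\ge\Lambda-\lambda t+\tfrac12\ln n+\frac{4B(t-\mu)^2}{n}+3\ln L+C',\tag{9}$$
for a suitable constant $C'\ge0$.

(a) Let $a>0$ be a constant, and let $M$ be the least power of two with $\ln M\ge\mathbb EJ+\frac12\ln n+a$. Put $J_0=J-\mathbb EJ$ and
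$$\Xi=3\ln L+C'+1+\frac{32BJ_0^2}{\lambda^2n},\qquad t=\mu+\frac{J_0+\Xi-a}{\lambda}.$$
Then $\Lambda-\lambda t=\mathbb EJ+a-\Xi$ and $\mathbb E\Xi=O(1)$.

Fix a small $\epsilon_0>0$, independent of $a$. If $|J_0|\le\epsilon_0n$, then $\lambda|t-\mu|\le2|J_0|+O(\ln n)$. For large $n$ this implies $|t-\mu|\le cn/B$ and
$$\frac{4B(t-\mu)^2}{n}\le1+\frac{32BJ_0^2}{\lambda^2n},$$
so (9) holds. By Chebyshev's inequality, $S\le t+C$ outside an event of probability $O(1/n)$. On that exceptional event, $S-t\le3n$ for large $n$. Therefore
$$\mathbb ES\le nD-\frac a\lambda+O(1),$$
with the last term bounded independently of $a$. A large enough $a$ proves achievability. The lower bound follows from Lemma 1.

(b) Take $t=nD-C$. The condition $|t-\mu|\le cn/B$ fails with probability $O(1/n)$. Split $\mu=\mu^{(1)}+\mu^{(2)}$ at time $\lfloor n/2\rfloor$. For a large constant $C''$, put
$$\Xi_1=C''\Big(1+\frac{(\mu^{(1)}-\mathbb E\mu^{(1)})^2}{n}\Big),\qquad \Xi_2=C''\Big(1+\frac{(\mu^{(2)}-\mathbb E\mu^{(2)})^2}{n}\Big)+3\ln L .$$
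Each $\Xi_i$ has bounded mean and depends only on half $i$ of the block chain. Condition (9) holds if
$$\Lambda+\Xi_1+\Xi_2\le\psi,\qquad\text{where }\psi=\ln M+\lambda nD-\tfrac12\ln n .$$
Consequently,
$$\mathbb P(S>nD)\le\mathbb P(\Lambda>\psi)+\sum_{i=1}^2\mathbb P(\psi-2\Xi_i<\Lambda\le\psi)+O(1/n).$$

Condition on half $i$. The other half is the block chain, or its time reversal, started from a fixed state. Its contribution to $\Lambda$ has asymptotic variance $\mathsf V$ per symbol. By the Berry–Esseen theorem, the conditional probability of the $i$th event in the sum is $O((1+\Xi_i)/\sqrt n)$. Averaging, and applying the same theorem to $\Lambda$, gives
$$\mathbb P(S>nD)\le Q\Big(\frac{\ln M-nR-\frac12\ln n}{\sqrt{n\mathsf V}}\Big)+O(n^{-1/2}).$$
This proves achievability.

For any code, Lemma 1 and Markov's inequality give
$$\mathbb P(S\le nD)\le\mathbb P\big(\Lambda\le\ln M+\lambda nD+\tfrac12\ln n\big)+n^{-1/2}.$$
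The Berry–Esseen theorem now gives the lower bound. ∎

**Example (Binary Markov source and Hamming distortion).** Let each bit differ from its predecessor with probability $p\le\frac12$, and let $0<D<p$. The optimal forecaster assigns probability $(p-D)/(1-2D)$ to a change, and $\lambda=\ln\frac{1-D}D$. With $h_b$ the binary entropy,
$$R=h_b(p)-h_b(D),\qquad \mathsf V=p(1-p)\ln^2\frac{1-p}p .$$

For $p=\frac12$, every sequence has $\mu=nD$, $J=nR$, $v=1+nD(1-D)$ and $\Gamma=O(1)$. Theorem 1 with $t=nD-C$ then gives $S\le nD$ for *every* binary sequence, with $\ln M=nR+\frac12\ln n+O(1)$.

This cannot be improved, even in expectation. For a fixed index of any feedforward code, the error pattern is uniform on $\{0,1\}^n$. Moreover,
$$2^{-n}\binom ni=e^{-nR+\lambda(i-nD)}\binom niD^i(1-D)^{n-i},$$
and the binomial probability on the right is $O(n^{-1/2})$ uniformly in $i$. A union bound gives, for a constant $C_2$ and all real $s$,
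$$\mathbb P(S\le nD+s)\le C_2Me^{-nR}n^{-1/2}e^{\lambda s}.$$
Integrating this tail bound yields
$$\lambda(\mathbb ES-nD)\ge nR+\tfrac12\ln n-\ln(C_2M)-1 .$$
Hence $\mathbb ES\le nD$ requires $\ln M\ge nR+\frac12\ln n-O(1)$. The coefficient $\frac12$ in Theorems 1 and 3(a) therefore cannot be lowered in general.

### 4.4 Unknown Sources

A different budget removes the need for a source model. Fix an order $r$, and let $u_k=y_{k-r}^{k-1}$ be the context at time $k$, padded initially with a fixed letter. Put $A=|\mathcal Y|^{r+1}|\mathcal X|$.

A level in $\mathcal Z_k$ is now an array of nonnegative integers $z(u,y,x)$ whose sums over $x$ are the counts of the pairs $(u_j,y_j)$, $j\le k$. A dot in place of an argument denotes summation over it. For $z\in\mathcal Z_n$, let $I_z$ be $I(X;Y|U)$ under the law $z/n$. The next lemma is a constructive form of type covering.

**Lemma 5.** *Let $A\le n$. There is a decoder, depending only on $n,r,M$ and the alphabets, with the following property. For every $y^n$ and every $z\in\mathcal Z_n$ such that*
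$$\ln M\ge nI_z+2A\ln(n+1)+\ln(16|\mathcal X|),\tag{10}$$
*the encoder can make the triples $(u_k,y_k,x_k)$ have exactly the counts $z$. Encoding and decoding take linear time.*

*Proof.* Let $\tau_k(z,x)$ increase $z(u_k,y_k,x)$ by one, and use Laplace's rule
$$q_k(x|z)=\frac{z(u_k,\cdot,x)+1}{z(u_k,\cdot,\cdot)+|\mathcal X|}.$$
If letters are drawn successively by this rule, level $z\in\mathcal Z_k$ is reached with probability
$$P_k(z)=\prod_u\left[\frac{(|\mathcal X|-1)!\,\prod_xz(u,\cdot,x)!}{(z(u,\cdot,\cdot)+|\mathcal X|-1)!}\ \prod_y\frac{z(u,y,\cdot)!}{\prod_xz(u,y,x)!}\right].$$
Take $G_k=\frac M2P_k$ and $H_k=\kappa k$. There is a single initial level, so (B1) holds. If $(z,x)\to z'$, then
$$q_k(x|z)=\frac{z'(u_k,\cdot,x)}{z'(u_k,\cdot,\cdot)-1+|\mathcal X|},\qquad \frac{P_k(z')}{P_{k-1}(z)}=q_k(x|z)\,\frac{z'(u_k,y_k,\cdot)}{z'(u_k,y_k,x)} .$$
The second formula gives (B2) with $\gamma=n+|\mathcal X|$. The first shows that $\sum_{(z,x)\to z'}q_k(x|z)\le1$. Also $\sum_{(z,x)\to z'}q_k(x|z)G_{k-1}(z)=G_k(z')$. So the left side of (B3) is at least $\alpha_{k-1}G_k(z')-\kappa(k-1)$, which equals its right side.

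For $m\le n$ there are at most $(n+1)^{|\mathcal X|-1}$ types of length $m$ on $\mathcal X$. The class of a type with entropy $H$ has size between $(n+1)^{-(|\mathcal X|-1)}e^{mH}$ and $e^{mH}$. Applying these bounds to $P_n$ gives
$$P_n(z)\ge e^{-nI_z}(n+1)^{-|\mathcal Y|^r(|\mathcal Y|+1)(|\mathcal X|-1)}\ge e^{-nI_z}(n+1)^{-(2A-2)}.$$
Thus (10) implies $N_n(z)=\frac M4P_n(z)-\kappa n>0$, and Lemma 2 applies.

For the running time, tabulate the log-factorials in fixed-point form with $O(\log n)$ bits. Each transition changes $O(1)$ terms of $\ln P_k$. Fixed-point sums are exact, so both terminals obtain the same values. ∎

**Theorem 4.** *For every $R>0$ there is a sequence of deterministic linear-time codes of rate at most $R$, depending only on $R$, $d$ and the alphabets, with the following property. For every stationary ergodic source and every $D$ with $R_{\rm ff}(D)<R$,*
$$\limsup_{n\to\infty}S/n\le D\quad\text{almost surely},\qquad \limsup_{n\to\infty}\mathbb ES/n\le D .$$

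*Proof.* Let $M$ be the largest power of two not exceeding $e^{nR}$. For large $n$, let $r=r_n$ be the largest order with $A\le\sqrt{\ln n}$. Then $r_n\to\infty$.

The encoder considers every kernel $P(x|u,y)$ whose entries are multiples of $1/\lceil\ln n\rceil$. It multiplies each kernel by the observed counts and rounds the result to an array $z\in\mathcal Z_n$, changing each entry by less than one. It evaluates $I_z$ to within $1/n$, and keeps the arrays whose computed value is at most $R-n^{-1/2}$. These satisfy (10) for large $n$. It then applies Lemma 5 to a retained array of least distortion. There are at most $(\ln n+2)^A=n^{o(1)}$ kernels, so the total time is linear.

To analyze this code, note that if a kernel uses only the last $s\le r$ context letters, then
$$I(X;Y|U_r)=H(X|U_r)-H(X|U_s,Y)\le I(X;Y|U_s),\tag{11}$$
where $U_s$ denotes the context of length $s$. In particular, $R^{(s)}$ is nonincreasing in $s$.

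Any feedforward code with $\mathbb ES\le nD$ satisfies, by the chain rule, stationarity and convexity,
$$\ln M\ge\sum_kI(X_k;Y_k|Y^{k-1})\ge\sum_kR^{(k-1)}\big(\mathbb Ed(X_k,Y_k)\big)\ge nR^{(n)}(D).$$
So $R_{\rm ff}(D)<R$ yields a fixed order $s$ and a kernel with $I(X;Y|U_s)<R$ and distortion at most $D$.

Once $r_n\ge s$, grid approximations of this kernel are among the encoder's candidates, and they converge to it. By the ergodic theorem, the empirical law of $(s+1)$-blocks converges almost surely. Rounding to an integer array changes the joint law by at most $A/n$ in $\ell_1$, and hence changes information and distortion by $o(1)$.

Apply (11) to the empirical law. Almost surely, this candidate is retained for all large $n$ and has distortion at most $n(D+o(1))$. The chosen array does at least as well. Since $0\le S/n\le1$, the claim about expectations follows. ∎

## 5 Conclusions

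Adding a level coordinate to the interval map of [1] turns lossy encoding with feedforward into a single backward trajectory, with a guarantee for each source sequence. With accumulated distortion as the level, the code has logarithmic redundancy under the assumptions of Theorems 2 and 3. With joint counts as the level, it is universal over stationary ergodic sources.

The coefficient $\frac12$ is optimal for the fair binary source, but we do not claim that it is optimal for each particular source. Under the excess-distortion criterion, our bounds leave the third-order term between $-\frac12\ln n$ and $\frac12\ln n$. Closing this gap is a natural next step, as is finding budgets for feedforward with longer delay.
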